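# Sharp Rates and Trajectory Convergence of Accelerated Primal-Dual Mirror Dynamics for Constrained Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the accelerated primal-dual mirror dynamics (APDMD) of Zhao, Liao, He and Li for convex problems with an affine constraint and a closed convex set constraint. The system has a damping parameter $\alpha\ge2$ and a penalty parameter $\beta$, which we allow to depend on time. In the smooth case, we prove that the objective error and the feasibility violation are $o(t^{-2})$, for every closed convex set and every mirror kernel finite on it, when $\alpha>2$ and $\beta(t)$ has order $t^2$. This is the order of a penalty already implicit in the system. For regular kernels on polyhedra we find the exact condition: the rate $o(t^{-2})$ holds for all problems if and only if $\alpha>2$ and $\int^\infty\beta(t)t^{-3}dt=\infty$, and then the whole primal-dual trajectory converges. With constant $\beta$, the exact worst-case rate is $t^{-2}$, and the primal trajectory can fail to converge for every $\alpha$, unlike in the Euclidean case. For the logarithmic barrier of a polyhedron, where the Bregman distance to the solutions may be infinite, we obtain the sharp rate $O(t^{-2})$ with no logarithmic factor. Finally, the results for finite kernels are extended to the nonsmooth case by smoothing.

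**Keywords:** accelerated mirror dynamics, primal-dual methods, constrained optimization, trajectory convergence, logarithmic barrier, smoothing approximation

## 1. Introduction

### 1.1 Problem statement

Let $\mathcal X\subset\mathbb R^n$ be closed and convex, $f$ convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We study
$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal X. \tag{1}$$
The solution set $S$ is assumed nonempty, and $f^*$ is the optimal value. We measure the quality of $x\in\mathcal X$ by the residual
$$\mathcal R(x)=|f(x)-f^*|+\|Ax-b\|.$$

### 1.2 Historical presentation

For unconstrained problems, Su, Boyd and Candès (2016) obtained the rate $O(t^{-2})$ for the differential equation of Nesterov's method. Above the critical damping, May (2017) improved it to $o(t^{-2})$. Krichene, Bayen and Bartlett (2015) included a set constraint by means of a mirror map $\nabla\psi^*$.

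For problem (1), Zhao et al. (2022) introduced the APDMD
$$\begin{cases}
\dot x=\frac{\alpha}{t}\big(\nabla\psi^*(u)-x\big),\\
\dot u=-\frac t\alpha\big(\nabla f(x)+\beta A^T(Ax-b)+A^Tv\big),\\
\dot\lambda=\frac\alpha t(v-\lambda),\\
\dot v=\frac t\alpha\big(A\nabla\psi^*(u)-b\big),
\end{cases}\tag{2}$$
with constants $\alpha\ge2$ and $\beta>0$. Their main theorem bounds the Lagrangian gap by $O(t^{-2})$, and each of $\|Ax-b\|$ and $|f(x)-f^*|$ by $O(t^{-1})$. It also displays a $t^{-2}$ bound for the signed sum $f(x)-f^*+\|Ax-b\|$. That bound is derived by replacing the optimal multiplier with a time-dependent unit vector, and we do not use it. The theorem does not address convergence of the trajectory. Related mirror flows with big-$O$ guarantees appear in Li, Zeng and Pavel (2026) and Chang and Mesbahi (2026).

More is known for $\mathcal X=\mathbb R^n$ with the Euclidean kernel. Boţ and Nguyen (2021) proved $\mathcal R(x(t))=O(t^{-2})$, and trajectory convergence under further conditions, for a family of systems with an extrapolation parameter. He, Huang, Xiao and Fang (2026) proved convergence on the whole admissible parameter interval, and the rate $o(t^{-2})$ in its interior. The Euclidean case of (2) is an endpoint of that interval. He (2026) obtained similar results for inequality constraints, handled by multipliers in the Euclidean metric. These little-$o$ proofs use the kinetic energy $\frac12\|\dot x\|^2$ and the estimate $\int t\|\dot x\|^2dt<\infty$, which are not available for a general mirror map.

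Barrier kernels raise a further difficulty, since the usual Lyapunov function is infinite at boundary solutions. For unaccelerated mirror descent with logarithmic barriers, De Marchi, Malitsky and Taylor (2026) proved the rate $O(\log k/k)$ and showed that it is tight in general.

We analyze (2) with any penalty $\beta(t)\ge0$ such that $\beta(t)/t^2$ is nonincreasing. This includes the original system. Our contributions are as follows.

- **Little-$o$ rates in arbitrary geometry (Theorem 1).** If $\alpha>2$ and $\beta(t)\asymp t^2$, then $\mathcal R(x(t))=o(t^{-2})$ for all sets and kernels allowed by Zhao et al. For constant $\beta$ we get $O(t^{-2})$ and, if $\alpha>2$, convergence of the multiplier and the rate $o(t^{-2})$ for a running average.
- **An exact threshold (Theorems 1 and 4).** For regular kernels on polyhedra and $\alpha>2$, the condition $\int^\infty\beta(t)t^{-3}dt=\infty$ is necessary and sufficient to guarantee $o(t^{-2})$ rates. The same holds for trajectory convergence. In particular, the Euclidean convergence theorem of He et al. does not extend to the original APDMD.
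- **Logarithmic barriers (Theorem 2).** We obtain the rate $O(t^{-2})$ even when all solutions lie on the boundary.
- **Nonsmooth objectives (Theorem 3).** Theorem 1 holds for any nonincreasing smoothing parameter with $\int^\infty t\mu(t)dt<\infty$. Zhao et al. require $\mu(t)=O(t^{-2\alpha})$.

The main tool is a substitute for the kinetic energy that satisfies an exact differential identity for every kernel. Section 2 collects preliminaries. Sections 3 and 4 treat the smooth and nonsmooth cases. Section 5 gives the examples that prove sharpness.

## 2. Preliminaries

### 2.1 Saddle points

Put
$$\ell(y,\omega)=f(y)-f^*+\langle\omega,Ay-b\rangle,\qquad \Lambda=\{\omega:\ \ell(y,\omega)\ge0\ \text{ for all }y\in\mathcal X\}.$$
Thus $\Lambda$ is the set of optimal multipliers. It is nonempty if some $\hat x\in\operatorname{ri}\mathcal X$ satisfies $A\hat x=b$ (Rockafellar, 1970, Theorem 28.2).

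### 2.2 Kernels and the Fenchel coupling

**Definition.** A *kernel* is a proper closed convex function $\psi$ such that $\operatorname{dom}\psi$ has closure $\mathcal X$, the set $U=\operatorname{dom}\psi^*$ is open, and $\psi^*$ is differentiable on $U$. It is *finite* if $\operatorname{dom}\psi=\mathcal X$. It is *regular* if, in addition, it is continuous and strictly convex on $\mathcal X$ and $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

The kernels in the theorem of Zhao et al. are finite, with $U=\mathbb R^n$. The entropy on an orthant or simplex is regular. So is the restriction of $\frac12\|\cdot\|^2$ to $\mathcal X$, whose mirror map is the projection.

The map $\nabla\psi^*$ is continuous and takes values in $\operatorname{dom}\psi$. We use the Fenchel coupling (Mertikopoulos and Sandholm, 2016)
$$F(y,u)=\psi(y)+\psi^*(u)-\langle u,y\rangle\ge0,$$
which vanishes at $y=\nabla\psi^*(u)$. Since $F(\cdot,u)-\psi$ is affine, for $y_0,y_1\in\operatorname{dom}\psi$, $\theta\in[0,1]$ and $y_\theta=(1-\theta)y_0+\theta y_1$ we have
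$$(1-\theta)F(y_0,u)+\theta F(y_1,u)-F(y_\theta,u)=(1-\theta)\psi(y_0)+\theta\psi(y_1)-\psi(y_\theta).\tag{3}$$
Let $\Pi$ be the orthogonal projection onto the span of $\mathcal X-\mathcal X$.

**Lemma 1.** (a) Let $y\in\operatorname{ri}\mathcal X$. On each sublevel set of $F(y,\cdot)$, the vector $\Pi u$ stays in a compact subset of $U$ and $\nabla\psi^*(u)$ is bounded.

(b) Let $\psi$ be regular and $y\in\mathcal X$. Then $\nabla\psi^*$ is bounded on each sublevel set of $F(y,\cdot)$, and $F(y,u_k)\to0$ implies $\nabla\psi^*(u_k)\to y$.

*Proof.* (a) Neither $F(y,u)$ nor $\nabla\psi^*(u)$ changes when $u$ is replaced by $\Pi u$. For small $e$ in the range of $\Pi$, the values $\psi(y+e)$ are bounded, and
$$F(y,u)\ge\langle\Pi u,e\rangle+\psi(y)-\psi(y+e).$$
So a sublevel set meets the range of $\Pi$ in a bounded set, which is also closed and contained in $U$.

(b) Let $z=\nabla\psi^*(u)$ and $R=\|z-y\|$. If $R>1$, then (3) with $\theta=1/R$ gives
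$$F(y,u)\ge(1-1/R)\psi(y)+\psi(z)/R-\psi\big(y+(z-y)/R\big).$$
The last term is bounded, so the right side tends to $\infty$ with $R$.

If $R\ge\varepsilon>0$, let $y_1\in[y,z]$ be at distance $\varepsilon$ from $y$. Convexity gives $F(y_1,u)\le F(y,u)$. Hence, by (3),
$$F(y,u)\ge\tfrac12\psi(y)+\tfrac12\psi(y_1)-\psi\big(\tfrac{y+y_1}2\big).$$
The right side has a positive minimum over $\{y_1\in\mathcal X:\|y_1-y\|=\varepsilon\}$. ∎

### 2.3 Linear differential equations

**Lemma 2.** Let $c_1,c_2$ be monotone $C^1$ functions on a half-line, with values in a compact subset of $(0,\infty)$.

(a) Suppose $\xi'=-c_1\xi+e_1+e_2$ with $e_1\in L^1$. If $e_2$ is bounded, so is $\xi$. If $e_2\to0$, then $\xi\to0$. For scalar $\xi\ge0$, the inequality $\le$ suffices.

(b) Suppose $y_i'=c_i(w-y_i)$ for $i=1,2$, with $w$ continuous. If $y_1$ is bounded, so is $y_2$. If $y_1$ converges, then $y_2$ converges to the same limit.

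*Proof.* Part (a) follows from variation of constants. For (b), put $\theta=c_2/c_1$, which is bounded and has $\theta'\in L^1$. The function $\xi=y_2-\theta y_1$ satisfies
$$\xi'=-c_2\xi-\theta'y_1+c_2(1-\theta)y_1 .$$
Now apply (a). In the convergent case, first subtract the limit from $y_1$, $y_2$ and $w$. ∎

Section 5 uses the following case of Levinson's theorem (Coddington and Levinson, 1955, Chapter 3, Theorem 8.1).

**Lemma 3.** Let $M(\sigma)$ be a $C^1$ matrix function with integrable derivative, whose limit $M_\infty$ has distinct eigenvalues. Let $\zeta_i(\sigma)$ be its continuous eigenvalue branches for large $\sigma$. Suppose that each $\operatorname{Re}(\zeta_1-\zeta_i)$ is the sum of an integrable function and a function of constant sign. If $Y_\infty$ is an eigenvector of $M_\infty$ for $\lim\zeta_1$, then $dY/d\sigma=MY$ has a solution
$$Y(\sigma)=(Y_\infty+o(1))\exp\int^\sigma\zeta_1 .$$

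### 2.4 Notation

We use the time $\tau=\log t$. A prime denotes $d/d\tau=t\,d/dt$, and $L^1$ refers to the measure $d\tau$. The letter $C$ denotes constants that may depend on the problem and the trajectory, but not on time. We set
$$a=t^2/\alpha^2,\qquad\gamma=\beta/a,\qquad\kappa=\alpha-2 .$$
Thus $a'=2a$ and $\int\gamma\,d\tau=\alpha^2\int\beta(t)t^{-3}dt$.

## 3. APDMD for problem (1) in the smooth case

**Assumption 1.**

1. The function $f$ is convex and $C^1$ on an open convex set containing $\mathcal X$, and $\psi$ is a kernel.
2. Some $\hat x\in\operatorname{ri}\mathcal X$ satisfies $A\hat x=b$.
3. We have $\alpha\ge2$, and $\beta:[t_0,\infty)\to[0,\infty)$ is $C^1$ with $\beta(t)/t^2$ nonincreasing, where $t_0>0$.

A *trajectory* is a maximal solution of (2) with $u(t_0)\in U$ and $x(t_0)=\nabla\psi^*(u(t_0))$. Assumption 1 holds throughout this section.

### 3.1 Interpretation of the APDMD

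Define
$$z=\nabla\psi^*(u),\qquad r=a(Ax-b),\qquad p=v-r,\qquad w=v+\gamma r .$$
Then (2) gives
$$\begin{aligned}
x'&=\alpha(z-x),& u'&=-\alpha a\big(\nabla f(x)+A^Tw\big),\\
r'&=2r+\alpha aA(z-x),\qquad& v'&=\alpha r+\alpha aA(z-x),
\end{aligned}\tag{4}$$
and therefore
$$p'=\kappa r=\kappa(v-p)=\frac{\kappa}{1+\gamma}(w-p).\tag{5}$$
Since $w=p+(a+\beta)(Ax-b)$, the APDMD is a method of multipliers with multiplier $p$ and total penalty $t^2/\alpha^2+\beta(t)$. Taking $\beta(t)$ proportional to $t^2$ only multiplies the implicit penalty by a constant. It does not rescale time or change the coefficient of $\nabla f$.

### 3.2 Feasibility, energy estimates and global existence

Fix $\lambda^*\in\Lambda$ and put
$$g=a\,\ell(x,\lambda^*),\qquad q=g+\gamma\|r\|^2,\qquad J=\langle v-\lambda^*,r\rangle,$$
$$N=g+\tfrac\gamma2\|r\|^2+\tfrac12\|v-\lambda^*\|^2,\qquad V_y=N+F(y,u)\quad(y\in\operatorname{dom}\psi).$$
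For $y\in S$, $V_y$ is the Lyapunov function of Zhao et al., written so that $y$ need not lie in the range of $\nabla\psi^*$.

We need a second energy. The function $\psi(z)=\langle u,z\rangle-\psi^*(u)$ is continuous in time. Let $h$ solve $h'=\alpha(\psi(z)-h)$ with initial value $\psi(x(t_0))$, and put
$$K=h+\psi^*(u)-\langle u,x\rangle,\qquad E=N+K .$$
The term $K$ replaces the kinetic energy in May's argument. It dominates the Bregman distance from $x$ to $z$, which Xu and Chen (2026) used for a strongly convex mirror flow.

**Lemma 4.** Along every trajectory, $x\in\operatorname{dom}\psi$, $g\ge0$ and $K\ge F(x,u)\ge0$. Moreover,
$$N'+\langle u',z-x\rangle\le2q+\alpha J,\tag{6}$$
$$\langle u',x-y\rangle\le-\alpha q-\alpha J+\alpha a\,\ell(y,w)\qquad(y\in\mathcal X),\tag{7}$$
$$V_y'\le-\kappa q+\alpha a\,\ell(y,w)\qquad(y\in\operatorname{dom}\psi),\tag{8}$$
$$E'\le2q+\alpha J-\alpha K.\tag{9}$$

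*Proof.* By variation of constants, $(x,h)$ is an average of its initial value and of past values of $(z,\psi(z))$. It therefore lies in the closed convex set $\operatorname{epi}\psi$. This gives the first assertions.

By (4),
$$\begin{aligned}
g'&=2g+\alpha a\langle\nabla f(x)+A^T\lambda^*,z-x\rangle,\\
(\tfrac\gamma2\|r\|^2)'&=\tfrac{\gamma'}2\|r\|^2+2\gamma\|r\|^2+\alpha a\langle\gamma A^Tr,z-x\rangle,\\
(\tfrac12\|v-\lambda^*\|^2)'&=\alpha J+\alpha a\langle A^T(v-\lambda^*),z-x\rangle .
\end{aligned}$$
The three inner products add up to $-\langle u',z-x\rangle$. Since $\gamma'\le0$, (6) follows.

Convexity of $\ell(\cdot,w)$ gives $\langle u',x-y\rangle\le\alpha a(\ell(y,w)-\ell(x,w))$, and $a\,\ell(x,w)=q+J$. This is (7). Since $F(y,u)'=\langle u',z-y\rangle$, the sum of (6) and (7) is (8).

Finally, $\psi(z)-\langle u,z\rangle=-\psi^*(u)$ yields the identity
$$K'=\alpha(\psi(z)-h)+\langle u',z-x\rangle-\alpha\langle u,z-x\rangle=\langle u',z-x\rangle-\alpha K.$$
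Adding (6) gives (9). ∎

Let $\bar w$ solve $\bar w'=2(w-\bar w)$ with initial value $0$.

**Lemma 5.** Along every trajectory,
$$\|r(t)\|\le\|p(t_0)-\lambda^*\|+2\sup_{[t_0,t]}\sqrt{2N},\qquad a\,(f(x)-f^*)=g-\langle\lambda^*,r\rangle.\tag{10}$$
For each $y\in\operatorname{dom}\psi$ there is a constant $C_y$ with
$$\ell(y,\bar w)\ge-C_y/a .\tag{11}$$

*Proof.* By (5), $p$ is an average of $p(t_0)$ and past values of $v$. Together with $r=v-p$ and $\|v-\lambda^*\|\le\sqrt{2N}$, this gives the inequality in (10). The identity is the definition of $g$.

Next, $(a\,\ell(y,\bar w))'=2a\,\ell(y,w)$. So $V_y-\frac\alpha2a\,\ell(y,\bar w)$ is nonincreasing by (8), and (11) follows from $V_y\ge0$. ∎

**Lemma 6.** Trajectories exist and are defined on $[t_0,\infty)$. They are determined by their initial values if $\nabla f$ and $\nabla\psi^*$ are locally Lipschitz.

*Proof.* Local existence is Peano's theorem, and uniqueness is Picard's. On a bounded time interval, $V_{\hat x}$ is bounded by (8), because $\ell(\hat x,w)=f(\hat x)-f^*$. Hence $v$ is bounded, and so is $z$ by Lemma 1(a). Then $\lambda$ is bounded, $x$ stays in a compact subset of $\mathcal X$, and $u'$ is bounded. By Lemma 1(a) and $U+\ker\Pi=U$, the bounded function $u$ stays in a compact subset of $U$. The solution can therefore be continued. ∎

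### 3.3 Convergence rate of APDMD

**Theorem 1.** Let Assumption 1 hold with a finite kernel. Every trajectory has the following properties.

**(I)** $\mathcal R(x(t))=O(t^{-2})$, and $\lambda$ is bounded. If $\psi$ is regular, $x$ is bounded.

**(II)** If $\alpha>2$, then $\lambda(t)$ converges to some $\bar\lambda\in\Lambda$. The running average defined by $\dot{\tilde x}=\frac\alpha t(x-\tilde x)$ and $\tilde x(t_0)=x(t_0)$ satisfies $\mathcal R(\tilde x(t))=o(t^{-2})$.

**(III)** If $\alpha>2$ and $\inf_t\beta(t)/t^2>0$, then
$$|f(x(t))-f^*|=o(t^{-2}),\qquad\|Ax(t)-b\|=o(t^{-2}).\tag{12}$$

**(IV)** Let $\alpha>2$ and $\int_{t_0}^\infty\beta(t)t^{-3}dt=\infty$. Suppose that $\psi$ is regular, and that either $\mathcal X$ is a polyhedron or $S\cap\operatorname{ri}\mathcal X\neq\emptyset$. Then (12) holds, $(x(t),\lambda(t))$ converges to a point of $S\times\Lambda$, and $\|\dot x(t)\|+\|\dot\lambda(t)\|=o(1/t)$.

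Part (I) is the mirror counterpart of the estimate of Boţ and Nguyen (2021). The main new content is in (II)–(IV).

*Proof.* (I) For $x^*\in S$ we have $\ell(x^*,\cdot)=0$. So (8) shows, for every choice of $\lambda^*\in\Lambda$, that
$$V_{x^*}\text{ is nonincreasing},\qquad\kappa q\in L^1.\tag{13}$$
Hence $N$ is bounded, and (10) gives the rate. The functions $v$, $\lambda$, $w$ and $\bar w$ are bounded as well. If $\psi$ is regular, Lemma 1(b) bounds $z$, and hence $x$.

(II) Let $Z$ be the span of $\Lambda-\Lambda$. For $\lambda_1,\lambda_2\in\Lambda$,
$$\langle\lambda_1-\lambda_2,p\rangle'=\kappa a\big(\ell(x,\lambda_1)-\ell(x,\lambda_2)\big),$$
which is integrable by (13) applied with each multiplier. So the component of $p$ in $Z$ converges.

By (11), every cluster point of the bounded function $\bar w$ lies in $\Lambda$. All points of $\Lambda$ have the same component in $Z^\perp$, so that component of $\bar w$ converges. By (5) and Lemma 2(b), the component of $p$ in $Z^\perp$ converges too. Thus $p$ has a limit $\bar\lambda$. Lemma 2(b) with input $w$ now gives $\bar w\to\bar\lambda$, so $\bar\lambda\in\Lambda$. With input $v$, it gives $\lambda\to\bar\lambda$.

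For the average, put $\tilde g=a\,\ell(\tilde x,\lambda^*)\ge0$ and $\tilde r=a(A\tilde x-b)$. Convexity gives $\tilde g'\le-\kappa\tilde g+\alpha g$, so $\tilde g\to0$ by (13) and Lemma 2(a). Also $\tilde r'=-\kappa\tilde r+\alpha r$. Hence $\xi=\tilde r-\frac\alpha\kappa(p-\bar\lambda)$ satisfies
$$\xi'=-\kappa\xi-\alpha(p-\bar\lambda).$$
It follows that $\xi\to0$ and $\tilde r\to0$, and so $a\,\mathcal R(\tilde x)\to0$.

(III) From now on take $\lambda^*=\bar\lambda$, so that $v-\lambda^*=r+o(1)$. Since $\gamma$ is bounded, (9) yields
$$E'+\alpha E\le2q+\alpha J+\alpha N\le C\big(g+\|r\|^2\big)+o(1).\tag{14}$$
This inequality needs only $\alpha>2$. If $\inf\gamma>0$, then $g+\|r\|^2\in L^1$ by (13), and Lemma 2(a) gives $E\to0$. In particular $N\to0$. Therefore $g\to0$, $v\to\bar\lambda$ and $r=v-p\to0$. The identity in (10) gives (12).

(IV) We first show that $\liminf E=0$. Otherwise (14) gives $E'\le-\varepsilon+C(g+\|r\|^2)$ for some $\varepsilon>0$ and all large $\tau$. Then
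$$(\gamma E)'\le\gamma E'\le-\varepsilon\gamma+Cq.$$
Since $q\in L^1$ and $\gamma\notin L^1$, this forces $\gamma E\to-\infty$, which is impossible.

Choose $\tau_k\to\infty$ with $E(\tau_k)\to0$, and write $x_k,u_k$ for the values at these times. By (I) we may assume that $x_k\to\bar x\in S$. By Lemma 4, $N(\tau_k)\to0$ and $F(x_k,u_k)\to0$. We claim that $F(\bar x,u_k)\to0$.

Suppose that $\mathcal X$ is a polyhedron. Then $2x_k-\bar x\in\mathcal X$ for large $k$. Indeed, a constraint active at $\bar x$ has twice the slack at this point that it has at $x_k$, and the other constraints hold by continuity. By (3),
$$F(\bar x,u_k)\le2F(x_k,u_k)+\psi(\bar x)+\psi(2x_k-\bar x)-2\psi(x_k)\to0.$$

Suppose instead that some $x^\circ\in S$ lies in $\operatorname{ri}\mathcal X$. Then $V_{x^\circ}$ is bounded, so $\Pi u$ is bounded by Lemma 1(a). Hence
$$F(\bar x,u_k)=F(x_k,u_k)+\psi(\bar x)-\psi(x_k)+\langle\Pi u_k,x_k-\bar x\rangle\to0 .$$

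In both cases $V_{\bar x}(\tau_k)\to0$, and so $V_{\bar x}\to0$ by (13). Thus $N\to0$, which gives (12) and $v\to\bar\lambda$ as in (III). Also $F(\bar x,u)\to0$, so $z\to\bar x$ by Lemma 1(b), and $x\to\bar x$ by Lemma 2(a). Finally, $t\dot x=\alpha(z-x)\to0$ and $t\dot\lambda=\alpha(v-\lambda)\to0$. ∎

**Remark.** Since $\beta(t)=O(t^2)$, (12) implies that the augmented Lagrangian gap $\ell(x,\lambda^*)+\frac\beta2\|Ax-b\|^2$ is also $o(t^{-2})$. Part (III) requires neither convergence of $x(t)$ nor strong convexity or smoothness of $\psi$. The special role of polyhedral domains for the continuity of Bregman distances, exploited in (IV), is known from Pauwels (2024).

### 3.4 APDMD with a logarithmic barrier

Let $\mathcal X=\{x:s_i(x)\ge0,\ i=1,\dots,\nu\}$ with $s_i(x)=d_i-\langle c_i,x\rangle$. Assume that the $c_i$ span $\mathbb R^n$ and that $s_i(\hat x)>0$ for all $i$. Put
$$\psi(x)=-\sum_{i=1}^\nu\log s_i(x).$$
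This function is strictly convex, and $\operatorname{dom}\psi^*=\{\sum_i\theta_ic_i:\theta_i>0\}$ is open. So $\psi$ is a kernel, but it is not finite. The Itakura–Saito kernel used in the experiments of Zhao et al. is a special case.

**Theorem 2.** Let Assumption 1 hold with this kernel.

**(I)** Every trajectory satisfies $|f(x(t))-f^*|=O(t^{-2}\log t)$ and $\|Ax(t)-b\|=O(t^{-2}\sqrt{\log t})$.

**(II)** If $\alpha>2$, $\inf_t\beta(t)/t^2>0$ and $S$ is bounded, then $\mathcal R(x(t))=O(t^{-2})$.

Part (I) uses the standard shifted comparison point; see De Marchi et al. (2026, Section 3.2). Those authors also put $\langle\nabla\psi(x),x-x^*\rangle$ into a Lyapunov function. In (II) we minimize a related term over $S$ and combine it with $E$.

*Proof.* (I) Fix $x^*\in S$ and a time $T$ with $a(T)\ge1$. The point $y=x^*+(\hat x-x^*)/a(T)$ is feasible, and
$$\ell(y,w)\le\frac{f(\hat x)-f^*}{a(T)},\qquad\psi(y)\le\psi(\hat x)+\nu\log a(T).$$
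Integrating (8) gives $N\le C+\nu\log a(T)$ on $[t_0,T]$, with $C$ independent of $T$. Now apply (10).

(II) *Step 1: $p$ is bounded.* Apply (11) at the points $\hat x\pm\varepsilon e_i$, where the $e_i$ are the coordinate vectors and $\varepsilon$ is small. This shows that $A^T\bar w$ is bounded. By (5) and Lemma 2(b), $A^Tp$ is bounded. Since $p'$ lies in the range of $A$, $p$ is bounded. Using $v=p+r$ and $\inf\gamma>0$, we obtain a constant $C_1$ with
$$|J|+N\le C_1(q+1).\tag{15}$$

*Step 2: an auxiliary function.* Put
$$\rho_i=\frac{s_i(x)}{s_i(z)},\qquad\Sigma=\sum_i\rho_i,\qquad P=\min_{y\in S}\langle u,x-y\rangle .$$
Since $u=\sum_ic_i/s_i(z)$, we have
$$\langle u,x-y\rangle=\sum_i\frac{s_i(y)-s_i(x)}{s_i(z)},\qquad\langle u,z-x\rangle=\Sigma-\nu.\tag{16}$$
In particular $P\ge-\Sigma$.

The function $\ell(\cdot,\lambda^*)+\|A\cdot-b\|$ is continuous, convex and nonnegative on $\mathcal X$, and its zero set $S$ is compact. So its sublevel sets in $\mathcal X$ are compact. By (I) it tends to $0$ along $x$. Hence $x$ is bounded and its cluster points lie in $S$.

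For all large $\tau$ there is then some $y\in S$ with $s_i(y)\le2s_i(x)$ for every $i$. Otherwise, take exceptional times tending to infinity along which $x\to\bar x\in S$. The choice $y=\bar x$ eventually works, a contradiction. By (16), we conclude that $|P|\le\Sigma$ for large $\tau$.

By (7) and (16), $\langle u,x-y\rangle'\le-\alpha q-\alpha J+\alpha\Sigma$ for every $y\in S$. The right side does not depend on $y$, so the integrated inequality passes to the minimum. The function $P$ is locally Lipschitz, and therefore
$$P'\le-\alpha q-\alpha J+\alpha\Sigma\quad\text{a.e.}\tag{17}$$

*Step 3: a Lyapunov function.* Since $\alpha>2$, we can fix $\theta\in(0,1)$ so close to $1$ that
$$2-\alpha\theta^2+\alpha(1-\theta^2)C_1<0 .$$
The inequality $\rho-1-\log\rho\ge\theta\rho+\log(1-\theta)$ gives
$$K\ge F(x,u)=\sum_i(\rho_i-1-\log\rho_i)\ge\theta\Sigma-C .$$
Thus $\theta^2\Sigma\le\theta K+C$. For large $\tau$, the function $H=E+\theta^2P$ consequently satisfies
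$$(1-\theta)E-C\le H\le2E+C .$$
By (9), (17) and (15), there is $\delta>0$ such that
$$H'\le(2-\alpha\theta^2)q+\alpha(1-\theta^2)J-\alpha(1-\theta)K+C\le-\delta E+C\le-\tfrac\delta2H+C .$$
So $H$ is bounded above, and $E$ and $N$ are bounded. Now apply (10). ∎

### 3.5 APDMD for the distributed consensus problem

Suppose that agents on a connected undirected graph minimize $f(x)=\sum_if_i(x_i)$ subject to $x_i\in\mathcal X_i$ and $Lx=0$, where $L$ is the graph Laplacian tensored with the identity. Take a separable finite kernel, $A=L^{1/2}$, $b=0$ and $v(t_0)=0$. With $y=L^{1/2}v$, system (2) gives
$$\dot x=\tfrac\alpha t(\nabla\psi^*(u)-x),\qquad\dot u=-\tfrac t\alpha\big(\nabla f(x)+\beta(t)Lx+y\big),\qquad\dot y=\tfrac t\alpha L\nabla\psi^*(u).$$
This system uses only communication between neighbors. Under the hypotheses of Theorem 1(III) or (IV), it satisfies $|f(x)-f^*|=o(t^{-2})$ and $x^TLx=o(t^{-4})$. For their consensus dynamics, Zhao et al. give $x^TLx=O(t^{-2})$.

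## 4. Smoothing APDMD for problem (1) in the nonsmooth case

Let $f$ be merely convex on an open convex set containing $\mathcal X$. Let $\hat f(x,\mu)$, for $0\le\mu\le\bar\mu$, be a smoothing function on that set. This means that $\hat f(\cdot,0)=f$, that $\hat f$ is convex in $x$, that $\nabla_x\hat f$ exists and is continuous for $\mu>0$, and that
$$|\hat f(x,\mu_1)-\hat f(x,\mu_2)|\le M_f|\mu_1-\mu_2| .$$
The smoothing APDMD is (2) with $\nabla f(x)$ replaced by $\nabla_x\hat f(x,\mu(t))$. The integrability condition below is the one used by Qu and Bian (2021) for unconstrained Euclidean dynamics.

**Theorem 3.** Let Assumption 1 hold, except for differentiability of $f$, and let the kernel be finite. Let $\mu:[t_0,\infty)\to(0,\bar\mu]$ be $C^1$ and nonincreasing, with $\int_{t_0}^\infty t\mu(t)\,dt<\infty$. Then the trajectories of the smoothing APDMD are global and satisfy statements (I)–(IV) of Theorem 1.

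*Proof.* Define $\ell,g,q,J,N,K$ as before, with the nonsmooth $f$. Put $\tilde f=\hat f+M_f\mu$. This function is nondecreasing in $\mu$, and $f\le\tilde f\le f+2M_f\mu$. The function $e=2M_fa\mu$ belongs to $L^1$. It also tends to $0$, because $t^2\mu(t)\le\frac83\int_{t/2}^ts\mu(s)\,ds$.

Let $\tilde N=N+a(\tilde f(x,\mu)-f(x))$, so that $N\le\tilde N\le N+e$. Since $\mu$ is nonincreasing, $\tilde f(x,\mu)'\le\langle\nabla_x\hat f(x,\mu),x'\rangle$ almost everywhere. The calculations for (6) and (7), applied to $\tilde f$, therefore give
$$\tilde N'+\langle u',z-x\rangle\le2q+\alpha J+2e,$$
$$\langle u',x-y\rangle\le-\alpha q-\alpha J+\alpha a\,\ell(y,w)+\alpha e .$$
Equation (5) and the identity for $K'$ do not involve $f$.

Set $\hat N=\tilde N+(\alpha+2)\int_\tau^\infty e$, and use $\hat N$ in place of $N$ in the definitions of $V_y$ and $E$. Then (8) and (9) hold almost everywhere with no error term, and $0\le\hat N-N\to0$. The proofs of Lemma 5, of global existence and of Theorem 1 use the energies only through (8), (9), the lower bound $\hat N\ge N$, and (14). In (14), the additional term $\alpha(\hat N-N)$ is absorbed into $o(1)$. Hence those proofs apply unchanged. ∎

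## 5. Examples showing sharpness

### 5.1 Finite kernels

Take $\mathcal X=\mathbb R^3$ and
$$f(x)=x_1+\tfrac12x_1^2,\qquad Ax=(x_1,x_2),\qquad b=0,$$
$$\psi^*(u)=\tfrac12\|u\|^2+\tfrac14\sin u_1\sin u_2\sin u_3 .$$
Here $f^*=0$ and $\Lambda=\{\lambda^*\}$ with $\lambda^*=(-1,0)$. We have $\frac14I\preceq\nabla^2\psi^*\preceq\frac74I$. So $\psi$ is a regular kernel, and it is strongly convex with Lipschitz gradient.

**Theorem 4.** Let $\alpha$ and $\beta$ be as in Assumption 1, and consider this problem.

**(I)** If $\alpha=2$ or $\int^\infty\beta(t)t^{-3}dt<\infty$, there is a trajectory along which neither $|f(x(t))-f^*|$ nor $\|Ax(t)-b\|$ is $o(t^{-2})$.

**(II)** If $\int^\infty\beta(t)t^{-3}dt<\infty$, there is a trajectory for which $x(t)$ does not converge. In particular, this happens for every constant $\beta\ge0$ and every $\alpha\ge2$.

*Proof.* Since $r$ is bounded, $a(f(x)-f^*)=r_1+o(1)$. For (I) it therefore suffices to find a trajectory with $r_1\not\to0$.

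Suppose first that $\alpha=2$. Then $p$ is constant by (5), and we choose $v(t_0)$ so that $p_1\ne-1$. If $r_1\to0$, then $w_1\to p_1$ and so $\bar w_1\to p_1$. But $\bar w$ is bounded, and (11) gives $\bar w\to\lambda^*$. This is a contradiction.

For the rest of the proof let $\alpha\ge2$ and $\gamma\in L^1$. Since $\gamma$ is monotone, $\gamma\to0$.

*Step 1: reduction to two linear oscillators.* Take $u_3(t_0)=0$. Then $u_3\equiv0$ and
$$z=\big(u_1,\ u_2,\ \tfrac14\sin u_1\sin u_2\big).$$
Introduce
$$\sigma=\frac{t^2}{2\alpha},\qquad\varepsilon=\frac{\kappa}{2\sigma},\qquad k_1=1+\gamma+\frac{\alpha}{2\sigma},\qquad k_2=1+\gamma ,$$
and note that $\sigma'=2\sigma=\alpha a$. For $j=1,2$, put $Y_j=(u_j,\ r_j,\ p_j-\lambda_j^*)^T$. By (4) and (5), the equations for $(x_j,u_j,v_j)$ are equivalent to
$$\frac{dY_j}{d\sigma}=\begin{pmatrix}0&-k_j&-1\\1&-\varepsilon&0\\0&\varepsilon&0\end{pmatrix}Y_j .$$
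The entries are monotone and convergent, so the matrix has integrable derivative. Its characteristic polynomial is
$$\zeta(\zeta^2+k_j)+\varepsilon(\zeta^2+1),$$
whose roots tend to $i$, $-i$ and $0$. At $\zeta=i\sqrt{k_j}$ the polynomial equals $\varepsilon(1-k_j)$. So for large $\sigma$ the roots are
$$\zeta_1=i\sqrt{k_j}+O\big(\varepsilon(k_j-1)\big),\qquad\zeta_2=\bar\zeta_1,\qquad\zeta_3=-\varepsilon-2\operatorname{Re}\zeta_1 .$$
The error term is integrable in $\sigma$, because $\int\gamma\,d\sigma/\sigma<\infty$. Moreover $\operatorname{Re}(\zeta_1-\zeta_2)=0$ and $\operatorname{Re}(\zeta_1-\zeta_3)=\varepsilon+3\operatorname{Re}\zeta_1$. Lemma 3 applies and gives a complex solution
$$W_j=\big((1,-i,0)^T+o(1)\big)\exp\Big(i\int^\sigma\sqrt{k_j}\Big),$$
which extends back to the initial time by linearity.

Take $Y_j=\operatorname{Re}(b_jW_j)$ with $b_j\in\mathbb C$. The initial condition $x_j(t_0)=u_j(t_0)$ is one homogeneous real linear equation in $b_j$, so it has a solution with $|b_j|=1$. Setting also $x_3(t_0)=z_3(t_0)$, we obtain a trajectory with
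$$u_j=\cos\phi_j+o(1),\qquad r_j=\sin\phi_j+o(1),\qquad\phi_j'=2\sigma\sqrt{k_j}.$$
In particular $r_1\not\to0$, which completes (I).

*Step 2: the phases drift apart.* The difference $\vartheta=\phi_1-\phi_2$ satisfies
$$\vartheta'=\frac{\alpha}{\sqrt{k_1}+\sqrt{k_2}}\in(0,\alpha/2],\qquad\vartheta'\to\alpha/2 .$$
Let $G(\phi)=\sin^2(\cos\phi)$, let $\bar G\in(0,1)$ be its mean over a period, and put $\eta=\bar G/(8\alpha)$.

Consider windows $[\tau,\tau+\eta]$ with $\tau\to\infty$. The increment of $\phi_2$ over such a window tends to infinity, and the ratio $\min\phi_2'/\max\phi_2'$ on it tends to $e^{-2\eta}>1/8$. Changing variables to $\phi_2$ shows that the mean of $G(\phi_2)$ over every sufficiently late window is at least $\bar G/8$.

On each window, $\vartheta$ varies by at most $\alpha\eta/2=\bar G/16$. On windows starting where $\vartheta\in2\pi\mathbb Z$, we therefore have
$$4z_3\ge G(\phi_2)-\bar G/16-o(1).$$
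On windows starting where $\vartheta\in\pi+2\pi\mathbb Z$, we have
$$4z_3\le-G(\phi_2)+\bar G/16+o(1).$$
Both kinds occur arbitrarily late, so the window means of $z_3$ have no limit. However, $x_3'=\alpha(z_3-x_3)$ gives
$$\frac1\eta\int_\tau^{\tau+\eta}z_3=\frac1\eta\int_\tau^{\tau+\eta}x_3+\frac{x_3(\tau+\eta)-x_3(\tau)}{\alpha\eta},$$
which would converge if $x_3$ did. This proves (II). ∎

Theorem 1(IV) and Theorem 4 together give the exact threshold.

**Corollary.** Fix $\alpha$ and $\beta$ as in Assumption 1. Consider all trajectories of all problems that satisfy Assumption 1 with a polyhedral set $\mathcal X$ and a regular kernel.

1. All of them satisfy $\mathcal R(x(t))=o(t^{-2})$ if and only if $\alpha>2$ and $\int^\infty\beta(t)t^{-3}dt=\infty$.
2. For $\alpha>2$, the pair $(x(t),\lambda(t))$ converges along all of them if and only if $\int^\infty\beta(t)t^{-3}dt=\infty$.

We do not know whether this integral condition is sufficient on every closed convex set.

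### 5.2 The logarithmic barrier

Take $\mathcal X=[0,\infty)$, $f(x)=x$, $A=0$, $b=0$ and $\psi=-\log$. Then $\dot u=-t/\alpha$, so $z=-1/u\sim2\alpha/t^2$. Integrating $\frac{d}{dt}(t^\alpha x)=\alpha t^{\alpha-1}z$ gives
$$f(x(t))-f^*\sim\frac{8\log t}{t^2}\quad(\alpha=2),\qquad f(x(t))-f^*\sim\frac{2\alpha^2}{(\alpha-2)t^2}\quad(\alpha>2).$$
So the logarithm in the objective bound of Theorem 2(I) cannot be removed at $\alpha=2$, and the rate in Theorem 2(II) cannot be improved to $o(t^{-2})$.
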